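# SLOW: Lossless Delay of Cascades on Worst-Case Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can try to slow sensitive information without suppressing traffic, by moving transmission rate among the edges that leave the cascade. We study how much time this buys when the topology is arbitrary and unknown, in continuous time and with no cap on the rate of a single edge. Consider any connected $n$-node network with average degree $d$, base rate $\beta$ and maximum degree at most $n^{1-\varepsilon}$. Our policy **SLOW** (**S**teering **L**osslessly **O**n **W**ilson forests) keeps a cascade from a uniformly random source below $\eta n$ nodes for time $\Omega(\varepsilon\eta\log n/(\beta d))$, with probability at least $1-\eta-o(1)$. Its number of queries is nearly linear in the volume of the current cascade, counting every degree as at least $d$. The order $\log n/(\beta d)$ is optimal in the worst case, even with full knowledge of the network. If only the degrees next to the cascade are visible, we obtain delay $\Omega(\varepsilon\log n/(\beta a))$ with high probability from every source, where $a$ is the arboricity. On some networks of bounded average degree, however, every such policy has expected delay $O(\sqrt{\log n}/\beta)$.

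## 1 Introduction

A rumor or a leak often matters only for a limited time, so postponing its cascade can be as useful as stopping it. High-degree users make this hard. On a $d$-regular network with rate $\beta$ per edge, a cascade needs time of order at least $\log n/(\beta d)$ to reach a constant fraction of the nodes. On power-law random networks with infinite degree variance, the time between typical nodes stays bounded as $n$ grows (Bhamidi, van der Hofstad and Hooghiemstra 2010).

Lu et al. (2018) proposed to redistribute transmissions instead of blocking them: whatever is taken from one edge leaving the sensitive nodes is given to another. Their algorithm BLAG learns from tentative transmissions to favor receivers of low degree. Its guarantee is a regret bound for a one-step objective. The postponement of the cascade, which is the purpose of the scheme, is observed in simulations.

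We ask: **how long can a cascade be postponed without loss on an arbitrary network, and how much of the network must be seen?** Up to constants, our answer is that a typical cascade can be made as slow as on a regular expander of the same average degree. This needs only local exploration, provided that degrees are at most $n^{1-\varepsilon}$ and single edges have no rate cap.

The difficulty is that low-degree users may be hidden behind hubs, and the policy must keep finding them through order $\log n$ doublings of the cascade. A local policy can afford to read the whole network only during the last $O(\log\log n)$ doublings. SLOW samples a random spanning forest whose trees can be explored locally, and steers the cascade into trees of low average degree. We prove that either most sources can reach enough of these trees, or the network has so many sparse cuts that the last doublings alone can be stretched to logarithmic time.

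Our contributions, all in the uncapped model, are as follows.

- **Delay on arbitrary topology (Theorem 1).** For maximum degree at most $n^{1-\varepsilon}$ and a uniformly random source, a local policy achieves delay of order $\log n/(\beta d)$. No expansion or random-graph assumption is made.
- **Delay from degrees alone (Theorem 2).** Under the same degree bound, a simple rule achieves order $\log n/(\beta a)$ from every source on networks of arboricity $a$.
- **Limits (Theorem 3).** Both orders are optimal in the worst case. Degrees alone cannot give the first guarantee. The exact minimizer of BLAG's objective has bounded expected delay on some sparse networks.

## 2 Preliminary

### Network Model

The network $G=(V,E)$ is simple, undirected and connected, with $n$ nodes. Write $d_v$ for the degree of $v$, $\Delta$ for the maximum degree, and $d=\lceil 2|E|/n\rceil$. For $S\subseteq V$, let $\mathrm{vol}(S)=\sum_{v\in S}d_v$. Let $e(S)$ be the number of edges inside $S$, and $\partial S$ the set of edges leaving $S$. The *arboricity* of $G$ is the least number of forests that cover $E$.

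The set $S$ of sensitive nodes starts as a single source. When an edge of $\partial S$ fires, its other endpoint joins $S$. In spontaneous diffusion every edge of $\partial S$ fires at rate $\beta$.

**Definition 1.** A *policy* assigns, at each moment, nonnegative rates to the edges of $\partial S$ whose sum is exactly $\beta|\partial S|$.

This is the zero-sum constraint of Lu et al. in continuous time. It describes their regime of very small transmission probabilities, in which the upper bound of 1 on a probability does not bind.

**Definition 2.** A *degree-only* policy sees the edges incident to $S$, with the identifiers and degrees of their endpoints. A *local* policy may also make *trials*. A trial names a node $v$ already seen and an index $i\le d_v$, and returns the identifier and degree of the $i$-th neighbor of $v$. At all times, the number of trials made so far must be at most
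$$(\log n)^{O(1)}\,\big(\mathrm{vol}(S)+d|S|\big).$$

A trial models a harmless tentative transmission. It takes no time, makes no node sensitive, and gives exact feedback.

### Problem Statement

Fix $\varepsilon,\eta\in(0,1)$. The *delay* $\tau_\eta$ is the first time at which $|S|\ge\eta n$, and we want it to be large. Throughout, $n$ is large in terms of $\varepsilon$ and $\eta$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the networks considered.

## 3 Problem Formulation

### Mapping Diffusion into an Ordering Problem

Let $S_k$ be the sensitive set when it has $k$ nodes. The total rate is fixed, so under every policy
$$\tau_\eta=\sum_{1\le k<\eta n}\frac{\xi_k}{\beta|\partial S_k|}.\tag{1}$$
Here the $\xi_k$ are independent exponentials of mean 1, and $\xi_k$ is independent of $S_1,\dots,S_k$.

Our policies put the whole rate on one edge, which we describe as *adding* its endpoint. They ignore the clock, so their order of additions is independent of all the $\xi_k$. The task is to choose a connected ordering whose prefixes have small boundaries.

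### Weights and Walks

Give node $v$ the weight $w(v)=2\max(d_v,d)$. Write $w(S)=\sum_{v\in S}w(v)$ and $W=w(V)$. Then
$$2dn\le W\le 4dn,\qquad |\partial S|\le w(S)/2,\qquad |S|\le w(S)/(2d).$$

Node $v$ has $w(v)$ *slots*. The first $d_v$ lead to its neighbors, and the others lead back to $v$. *The walk* repeatedly draws a uniform slot of its current node and follows it. The *$\theta$-walk* does the same on the nodes of weight at most $\theta$, staying put when a slot leads to a heavier node. Both walks are lazy and reversible with respect to $w$, and a step costs at most one trial.

Set
$$\Lambda=\lceil\log_2 n\rceil,\qquad N=\Lambda^{8},\qquad t=\Lambda^{14},\qquad K=\Lambda^{26}.$$
Let $B_0$ and $B_1$ be the largest powers of two not exceeding $Wn^{-\varepsilon/2}$ and $Wn^{-\varepsilon/4}$, respectively. If $\Delta\le n^{1-\varepsilon}$, then
$$w_{\max}\le 2n^{1-\varepsilon},\qquad \frac{w_{\max}}{B_0}\le 2n^{-\varepsilon/2},\qquad \frac{W}{B_0}\le 2n^{\varepsilon/2},\qquad \frac{B_1}{W}\le n^{-\varepsilon/4}.\tag{2}$$
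SLOW is given the numbers $n,d,W,\varepsilon,\eta$, and nothing else about $G$.

## 4 Algorithm

### Wilson Forest

Give every node an infinite stack of independent instructions, generated when first needed. Each instruction is "stop" with probability $1/K$, and otherwise a uniform slot. The *stack walk* from $x$ starts with all stacks unread and, at each step, obeys the next unread instruction of its current node.

Wilson's cycle-popping theorem (Wilson 1996), with "stop" regarded as a step to an extra root, says that the stacks determine a rooted spanning forest of $G$ with two properties.

- **(W1)** For every $x$, the path from $x$ to its root is the loop-erasure of the stack walk from $x$.
- **(W2)** Condition on the paths from a fixed set of nodes to their roots. The path from another node is then obtained by running an independent walk, with stopping probability $1/K$ per step, until it stops or meets those paths, and erasing its loops.

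Write $T(x)$ for the node set of the tree containing $x$. A tree $T$ is *rich* if $w(T)\le 32d|T|/\eta$. The trees that are not rich contain at most $\eta W/(32d)\le\eta n/8$ nodes in total.

All $n$ stack walks have at most $2K\Lambda$ steps, except with probability at most $ne^{-2\Lambda}=o(1)$. By (W1), the parent of any known node then costs $O(K\Lambda)$ trials.

To explore $T(x)$, we search from $x$, computing the parents of each discovered tree node and of its neighbors. We abandon the search when the discovered weight reaches $2M$. In $O(MK\Lambda)$ trials, this either lists $T(x)$ or shows that $w(T(x))\ge 2M$.

### Exact Algorithm

The first procedure finds a short list of starting points for the search for rich trees.

> **Algorithm 1: Entry**
> 1. Release $2B_0$ walkers from the source, one after another. Each follows the walk until it draws a slot that no walker has drawn before. Its *trace* is the sequence of nodes at which it drew slots.
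> 2. Pick $\Lambda$ of the walkers independently and uniformly.
> 3. For each of the last $t$ entries $z$ of each picked trace, let the *link* of $z$ be the set of nodes in the trace up to that entry. Keep $z$ as a *candidate* if its link has weight at most $2B_0$.

Every walker halts almost surely, because $2B_0<W$. The second procedure tries to add rich trees of total weight about $B$.

> **Algorithm 2: Round($B$)**
>
> For each candidate $z$, and all powers of two $\theta,M$ with $w(z)\le\theta$ and $t\theta\le M\le B_0$:
> 1. Run $(B/M)\,t\Lambda^4$ independent $\theta$-walks from $z$, each with a length uniform in $\{0,\dots,t-1\}$.
> 2. Explore the tree of each endpoint, and record the rich trees with weight in $[M,2M)$.
> 3. If at least $B/M$ distinct trees are recorded, choose $B/M$ of them. Add the link of $z$, the chosen trees, and one of the walks leading to each. End the round with *success*.

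The set in step 3 is connected and contains the source, so it can be added one node at a time. To *pad to $x$* means to add arbitrary neighbors of $S$ while $w(S)<x$.

> **Algorithm 3: SLOW**
> 1. Pad to $B_0$ and run Entry.
> 2. For $B=B_0,2B_0,\dots,B_1$, pad to $B$ and run Round($B$). If a stack walk exceeds $2K\Lambda$ steps, skip to step 3.
> 3. Pad to $W/(2\Lambda)$ and read the whole network. Continue in a connected order that maximizes the number of $k<\eta n$ with $|\partial S_k|\le 5W/\Lambda$.

The walks in Algorithm 1 and in step 1 of Algorithm 2 are independent of the stacks.

### Complexity

Entry costs at most $2B_0$ trials. Round($B$) considers $O(t\Lambda^3)$ triples $(z,\theta,M)$, each at a cost of $O(Bt\Lambda^4\cdot K\Lambda)$ trials. This totals $O(\Lambda^{62}B)$, at a time when $w(S)\ge B$. Step 3 costs at most $W\le 2\Lambda\,w(S)$. Hence SLOW is local.

We have not optimized the exponent. We count trials only, and make no claim about the computation time of step 3.

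A round adds weight at most $2B_0+(B/M)(t\theta+2M)\le 5B$, and padding overshoots by at most $w_{\max}\le B_0$. By induction,
$$w(S)\le 10B\quad\text{after Round}(B).\tag{3}$$
In particular, $w(S)\le W/\Lambda$ when the whole network is read.

### A Policy without Trials

Suppose the arboricity is at most a known integer $a$. Call a node a *hub* if its degree exceeds $256a$.

> **Algorithm 4: Visit($x$)**
>
> Add $x$. If $x$ is a hub, scan its neighbors. For each neighbor $y$ that is not sensitive when scanned:
> - if $y$ is not a hub, add $y$;
> - otherwise *test* $y$: with probability $4/d_y$, call Visit($y$) before continuing the scan.

The policy begins with Visit at the source. Whenever no call is active, it calls Visit at an arbitrary non-sensitive neighbor of $S$.

## 5 Delay Analysis

### Delay Bound of SLOW

**Theorem 1.** *Let $G$ be connected with $\Delta\le n^{1-\varepsilon}$, and let the source be uniformly random. With probability at least $1-\eta-o(1)$, SLOW achieves*
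$$\tau_\eta\ \ge\ \frac{\varepsilon\eta\ln n}{2000\,\beta d}.$$

The analysis uses a partition that the policy never computes. The lemmas below are under the assumptions of Theorem 1 and are proved in the Appendix. For $P\subseteq V$, let $\theta_P$ be the least power of two that is at least $\max_{v\in P}w(v)$.

**Lemma 1.** *$V$ can be partitioned into pieces, with at most $W/\Lambda$ edges between different pieces, so that every piece $P$ satisfies:*

*(a) each $A\subseteq P$ with $w(A)\le w(P)/2$ has at least $\Lambda^{-3}w(A)$ edges to $P\setminus A$;*

*(b) the nodes of $P$ with weight above $\theta_P/2$ have total weight at least $\Lambda^{-3}w(P)$.*

*Moreover, any two nodes of a piece are joined inside it by a path of at most $\Lambda^5$ nodes.*

Fix such a partition. A piece is *big* if $w(P)\ge W/\Lambda$, and *small* otherwise. There are at most $\Lambda$ big pieces. Put $\pi_P(x)=w(x)/w(P)$ for $x\in P$.

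**Lemma 2.** *Let $P$ be big, and let $X$ be the walk or the $\theta_P$-walk, started in $P$. Let $\sigma_j$ be the $j$-th positive time at which $X$ is in $P$. Then for all $x,y\in P$ and $j\ge1$,*
$$\tfrac12\pi_P(y)\le \mathbb P_x(X_{\sigma_N}=y)\le 2\pi_P(y),\qquad \sum_{v\in P}w(v)\,\mathbb E_v\sigma_j\le jW.$$

A node $x$ of a big piece is *fast* if $\mathbb P_x(\sigma_N\ge t)\le\Lambda^{-3}$ for both walks. By Markov's inequality, the nodes of big pieces that are not fast have total weight at most
$$2\Lambda\cdot\Lambda^3NW/t\le W/\Lambda.\tag{4}$$

The next lemma shows that a typical tree outweighs the walk that connects it to the cascade.

**Lemma 3.** *W.h.p., all but $o(n)$ of the nodes in big pieces satisfy*
$$2t\theta_P\le w(T(x))\le B_0,\tag{5}$$
*where $P$ is the piece of the node $x$.*

Call a big piece $P$ *good* if the nodes of $P$ that satisfy (5) and lie in rich trees have $\pi_P$-measure at least $1/\Lambda$. Call it *bad* otherwise. By Lemma 3, w.h.p. the number of nodes in bad pieces is at most
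$$\frac{W}{2d\Lambda}+\frac{\eta n}{8}+o(n)\le\frac{\eta n}{4}.\tag{6}$$

From now on, fix stacks for which (6) holds and every stack walk has at most $2K\Lambda$ steps. Let $F$ be the set of fast nodes of good pieces. Let $L$ be the union of the components of $G-F$ that have weight above $B_0$.

**Lemma 4.** *If the source is not in $L$, then w.h.p. some candidate lies in $F$.*

**Lemma 5.** *If some candidate lies in $F$, then w.h.p. every round succeeds.*

**Lemma 6.** *Suppose $|L|\ge\eta n$. Every connected sensitive set of weight at most $W/\Lambda$ has a continuation in which $|\partial S_k|\le 5W/\Lambda$ for at least $\eta n/2$ indices $k<\eta n$.*

**Proof of Theorem 1.** First suppose $|L|<\eta n$. The source is independent of the stacks, so it avoids $L$ with probability at least $1-\eta$. When it does, Lemmas 4 and 5 show that w.h.p. every round succeeds.

A successful Round($B$) leaves rich trees of total weight at least $B$ inside $S$, so $|S|\ge\eta B/(32d)$ afterwards. Let $I$ be the set of integers between $\eta B_0/(32d)$ and $\eta B_1/(32d)$. All of them are below $\eta n$. For $k\in I$, take the first round $B$ with $k\le\eta B/(32d)$. Then $B\le 64dk/\eta$, and (3) gives $|\partial S_k|\le 5B\le 320dk/\eta$. By (1),
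$$\tau_\eta\ge\frac{\eta}{320\beta d}\sum_{k\in I}\frac{\xi_k}{k}.$$
The sum has mean $(\varepsilon/4)\ln n+O(1)$ and variance $O(1)$, so Chebyshev's inequality gives the bound.

Now suppose $|L|\ge\eta n$. For any source, Lemma 6 shows that step 3 obtains at least $\eta n/2$ indices with $|\partial S_k|\le 20dn/\Lambda$. These indices are independent of the $\xi_k$. Hence w.h.p. $\tau_\eta\ge(1-o(1))\,\eta\Lambda/(40\beta d)$, which suffices. ∎

### Delay Bound without Trials

**Theorem 2.** *Let $G$ be connected with arboricity at most $a$. From every source, with probability at least $1-2/n$, Algorithm 4 satisfies*
$$\mathrm{vol}(S_k)\le 516\,ak+7\Lambda\Delta\qquad\text{for all }k.$$
*If also $\Delta\le n^{1-\varepsilon}$, then w.h.p. $\tau_\eta\ge \varepsilon\ln n/(600\beta a)$.*

This applies to the Barabási–Albert graphs in the experiments of Lu et al. With a fixed number $p$ of edges per new node, they have arboricity $O(p)$ and w.h.p. maximum degree $n^{1/2+o(1)}$.

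### Optimality of the Derived Delay

BLAG seeks the rates that minimize the rate-weighted sum of the receivers' degrees. In our model, an exact minimizer always adds a non-sensitive neighbor of $S$ of least degree. We call this policy *lowest-degree-first*.

**Theorem 3.** *Each of the following holds for arbitrarily large $n$, with absolute implied constants.*

*(a) For every $d\ge3$, there is a $d$-regular network on which every policy has $\mathbb E\tau_{1/2}=O(\log n/(\beta d))$ from every source, even if it knows the network.*

*(b) There is a network with average degree below 3 and $\Delta=O(\sqrt{\log n})$ such that, with uniformly random identifiers, every degree-only policy has $\mathbb E\tau_{1/2}=O(\sqrt{\log n}/\beta)$ from every source.*

*(c) There is a network with average degree below 4 and $\Delta=O(\log n)$ on which lowest-degree-first has $\mathbb E\tau_{1/2}=O(1/\beta)$ from every source.*

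A $d$-regular graph has arboricity at most $d$. So (a) matches the orders in both Theorems 1 and 2, for fixed $\varepsilon$ and $\eta\le1/2$. On the networks of (b) and (c), SLOW has expected delay $\Omega(\log n/\beta)$ from a random source. Looking beyond the neighbors' degrees is therefore necessary, and even zero regret for the one-step objective does not guarantee a growing delay.

## 6 Related Works

The closest works are Lu et al. (2018) and its continuation by Wu et al. (2021), which treats fully known and semi-known networks as constrained minimization problems. To our knowledge, no earlier result guarantees a lossless delay of order $\log n/(\beta d)$ on arbitrary topologies with hubs.

Komjáthy, Lapinskas and Lengler (2020) determine when degree penalties stop explosive spreading on scale-free spatial random graphs. Their penalties slow edges without compensating elsewhere. Drakopoulos, Ozdaglar and Tsitsiklis (2014) use orderings with small cuts to allocate a curing budget on a known graph. Borgs et al. (2012) study other network optimization problems under local visibility.

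Measuring work against the volume of the output follows local clustering (Spielman and Teng 2013). Local access to sparse spanning subgraphs was introduced by Levi, Ron and Rubinfeld (2014). We need only sufficiently heavy trees, which is a weaker requirement than connectivity.

Several of our tools are borrowed. The forest is Wilson's, in the stopped form studied by Avena and Gaudillière (2018). Lemma 1 adds condition (b) to the usual expander decomposition (Kannan, Vempala and Vetta 2004). Entry is a version of internal diffusion-limited aggregation (Lawler, Bramson and Griffeath 1992). The test probabilities of Algorithm 4 are a multiple of those in the weighted cascade model (Kempe, Kleinberg and Tardos 2003). Bounding a spectral radius through an orientation, as we do for Theorem 2, appears in Hayes (2006).

## 7 Conclusion

With uncapped rates and maximum degree at most $n^{1-\varepsilon}$, local exploration suffices to delay a cascade from a typical source for the worst-case optimal order of time, without any loss of transmission rate. Under bounded arboricity, the neighbors' degrees already suffice from every source.

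We do not know whether Theorem 1 holds from every source, or whether degree-only policies can always attain the $\sqrt{\log n}$ of Theorem 3(b). Networks with capped edge rates are also left open.

## Appendix

**Proof of Lemma 1.** Start with the single piece $V$ and split pieces as follows.

- If (a) fails for $A\subseteq P$, split $P$ into $A$ and $P\setminus A$.
- If (b) fails, let $U$ be the set of nodes of $P$ with weight above $\theta_P/2$, and split $P$ into $U$ and $A=P\setminus U$. This cuts at most $w(U)/2\le\Lambda^{-3}w(P)/2\le\Lambda^{-3}w(A)$ edges.

In both cases, pay for the cut by charging $\Lambda^{-3}w(v)$ to each $v\in A$. A node is charged only when the weight or the value $\theta_P$ of its piece is at least halved, and neither quantity ever increases. Since $W\le4n^2$ and $\theta_P\le4n$, each node is charged at most $4\Lambda$ times. So at most $4W/\Lambda^2\le W/\Lambda$ edges are cut.

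By (a), a ball in $G[P]$ of weight at most $w(P)/2$ gains a factor of at least $1+\Lambda^{-3}$ in weight when its radius grows by one. Every ball of some radius $O(\Lambda^4)$ thus holds more than half of $w(P)$, and any two such balls meet. ∎

**Proof of Lemma 2.** We use three standard facts about a finite irreducible chain $Q$ with stationary law $\pi$ (Levin and Peres 2017).

- If $Q$ is reversible with bottleneck ratio $\Phi$, its spectral gap $\gamma$ is at least $\Phi^2/2$.
- If $Q$ is also lazy, then $|Q^s(x,y)/\pi(y)-1|\le e^{-\gamma s}/\min\pi$.
- For any nonempty set $P$ of states, the first return time $\sigma_1$ to $P$ satisfies Kac's formula $\sum_{x\in P}\pi(x)\mathbb E_x\sigma_1=1$.

Let $Q$ be the chain $X$ watched only on $P$. It is lazy and reversible with stationary law $\pi_P$, and $w(x)Q(x,y)\ge1$ for each edge $xy$ inside $P$. By Lemma 1(a), $\Phi\ge\Lambda^{-3}$. The relative error after $N$ steps is therefore at most $We^{-\Lambda^2/2}=o(1)$.

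Kac's formula for $X$, on its communicating class, gives $\sum_{v\in P}w(v)\mathbb E_v\sigma_1\le W$. Since $\pi_P$ is stationary for $Q$, the same bound holds for each increment $\sigma_{i+1}-\sigma_i$. ∎

**Proof of Lemma 3.** *Upper bound.* Let $\Gamma$ be the path from $x$ to its root. By (W1), $\mathbb E\,w(\Gamma)\le Kw_{\max}$. By (W2), a node $y$ belongs to $T(x)$ only if an independent stopped walk from $y$ visits $\Gamma$. The measure $w$ is stationary for the walk, so
$$\mathbb E[w(T(x))\mid\Gamma]\le\sum_{s\ge0}(1-1/K)^s\sum_y w(y)\,\mathbb P_y(X_s\in\Gamma)=K\,w(\Gamma).$$
By (2), $\mathbb P(w(T(x))>B_0)\le K^2w_{\max}/B_0\le1/\Lambda$.

*Lower bound.* Fix a big piece $P$ and put $\rho=1/(t\Lambda)$. By Lemma 1(b) and (2), we can fix a set $U\subseteq P$ of nodes, each of weight above $\theta_P/2$, with $\rho\le\pi_P(U)\le2\rho$. Then $|U|\le4\rho\,w(P)/\theta_P$. At most $|U|$ trees meet $U$, so those among them with weight below $2t\theta_P$ have total weight at most $8w(P)/\Lambda$.

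It remains to show that $T(x)$ usually meets $U$. Apply (W2) with the paths from $U$ generated first. If the walk from $x$ would reach $U$ before stopping, then $x$ joins one of these paths, and $T(x)$ meets $U$.

Draw $x$ from $\pi_P$ and let $J=2t\Lambda^2$. By Lemma 2, the unstopped walk misses $U$ at all the times $\sigma_N,\sigma_{2N},\dots,\sigma_{JN}$ with probability at most $(1-\rho/2)^J\le e^{-\Lambda}$. The probability of stopping before time $\sigma_{JN}$ is at most
$$\frac{\mathbb E\sigma_{JN}}{K}\le \frac{JN\Lambda}{K}=\frac2\Lambda.$$

Summing over big pieces, the nodes that violate (5) have expected total weight $O(W/\Lambda)$, and hence expected number $O(n/\Lambda)$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 4.** Let $C$ be the component of the source in $G-F$, with $C=\emptyset$ if the source is in $F$. It has at most $B_0$ slots, and the walkers' final slots are distinct. So at least $B_0$ walkers draw their final slot outside $C$, and each of their traces contains a node of $F$.

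Consider any trace that meets $F$, and let $z$ be its first entry in $F$. The nodes up to that entry lie in $C\cup\{z\}$, so they have weight at most $2B_0$. Call the walker *late* if this entry is not among its last $t$.

Condition on everything up to the walker's arrival at $z$, and let $P$ be the piece of $z$. Imagine that the walk continues forever from $z$. By Lemma 2, the slot it draws at time $\sigma_N$ equals any given slot with probability at most $2/w(P)$. At most $2B_0$ slots have been drawn before. The walker can be late only if $\sigma_N\ge t$ or that slot is one of them. Since $z$ is fast, this has probability at most
$$\Lambda^{-3}+4B_0/w(P)=o(1).$$

By Markov's inequality, w.h.p. at least $B_0/2$ walkers reach $F$ and are not late. Each would supply a candidate in $F$. The $\Lambda$ picks miss all of them with probability at most $(3/4)^\Lambda$. ∎

**Proof of Lemma 5.** Let $z\in F$ be a candidate, and let $P$ be its piece, which is good. There are at most $3\Lambda$ powers of two between 1 and $B_0$. So for one of them, $M$, with $t\theta_P\le M\le B_0$, the nodes of $P$ in rich trees of weight in $[M,2M)$ have $\pi_P$-measure at least $1/(3\Lambda^2)$.

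Suppose Round($B$) reaches the triple $(z,\theta_P,M)$ without having succeeded. While fewer than $B/M$ trees are recorded for this triple, they weigh less than $2B_1=o(w(P)/\Lambda^2)$. The nodes of $P$ in eligible trees not yet recorded therefore form a set $A$ with $\pi_P(A)\ge1/(4\Lambda^2)$.

By Lemma 2, and since $z$ is fast, the next walk ends in $A$ with probability at least
$$\frac1t\,\mathbb P_z\big(X_{\sigma_N}\in A,\ \sigma_N<t\big)\ge\frac1t\Big(\frac1{8\Lambda^2}-\frac1{\Lambda^3}\Big)\ge\frac1{10t\Lambda^2}.$$
Split the walks into $B/M$ blocks of $t\Lambda^4$. As long as more trees are needed, a block fails to find a new one with probability at most $e^{-\Lambda^2/10}$. There are at most $2B_1=O(n^2)$ such blocks over all rounds, so a union bound applies. ∎

**Proof of Lemma 6.** Let $S^*$ be the given sensitive set. By (2), $L$ consists of at most $2n^{\varepsilon/2}$ components of $G-F$. Join each of them to $S^*$ by a path with at most $\Lambda^5$ nodes in any one piece. To obtain such a path, contract the pieces, take a simple path, and expand it using Lemma 1.

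Let $F'$ be the set of nodes of good pieces on these paths. Then
$$w(F')\le2n^{\varepsilon/2}\cdot\Lambda\cdot\Lambda^5\cdot w_{\max}\le W/\Lambda.$$
Let $Y$ consist of $S^*$, $F'$, and the nodes of good pieces that are not fast. By (4), $w(Y)\le3W/\Lambda$, so $|Y|=o(n)$.

Let $V'$ be the union of $Y$ with all small and bad pieces. It contains $V\setminus F$ and all the joining paths. The component of $S^*$ in $G[V']$ therefore contains $L$, and so has at least $\eta n$ nodes.

Grow $S$ inside this component by repeatedly choosing a non-sensitive node of $V'$ adjacent to $S$. If the node is in a good piece, add it alone. Otherwise add it and then complete its piece, which is connected, before doing anything else.

Consider the moment just before a node of a small piece $P$ is added. Every sensitive node lies in $Y$, in $P$, or in a completed piece. So every boundary edge either joins two pieces or has its sensitive end in $Y\cup P$. There are at most $5W/\Lambda$ such edges.

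By (6), all but $\eta n/4+o(n)$ of the first $\lceil\eta n\rceil$ nodes are added in this way. ∎

**Proof of Theorem 2.** *The recursion is shallow.* Let $A$ be the adjacency matrix of the subgraph induced by the hubs, and $D$ the diagonal matrix of their degrees in $G$. Orient this subgraph with out-degrees at most $a$, by rooting each covering forest. For every vector $f$, Cauchy–Schwarz gives
$$|f^\top Af|\le2\sum_{x\to y}|f_xf_y|\le2\Big(a\sum_xf_x^2\Big)^{1/2}\Big(\sum_yd_yf_y^2\Big)^{1/2}\le\tfrac18f^\top Df.$$
Thus $\|D^{-1/2}AD^{-1/2}\|\le1/8$.

Each ordered pair $(x,y)$ of adjacent hubs is tested at most once, so all the coins can be tossed in advance. Let $\ell=3\Lambda$. The expected number of paths of $\ell$ edges whose coins all succeed is at most
$$4^\ell\,\mathbf 1^\top(AD^{-1})^\ell\mathbf 1\le2^{-\ell}\,\|D^{1/2}\mathbf 1\|\,\|D^{-1/2}\mathbf 1\|\le1/n.$$
So with probability at least $1-1/n$, at most $\ell$ hubs ever have active calls at the same time.

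*Tests are few.* Let $R$ be the number of tests so far, and $Z\le\mathrm{vol}(S)$ the total degree of the hubs that passed a test. A test of $y$ increases $Z$ by $d_y$ with probability $4/d_y$. Also,
$$1-\frac4{d_y}\big(1-e^{-d_y/\Delta}\big)\le1-\frac2\Delta\le e^{-2/\Delta}.$$
Hence $\exp((2R-Z)/\Delta)$ is a nonnegative supermartingale starting at 1. By the maximal inequality, with probability at least $1-1/n$ we have $2R\le\mathrm{vol}(S)+\Delta\ln n$ at all times.

*Counting the boundary.* Classify the edges of $\partial S$ by their sensitive end. Nodes that are not hubs account for at most $256a|S|$ edges. Hubs with active calls account for at most $\ell\Delta$. Every boundary edge at a finished hub was tested. Since $e(S)\le a|S|$,
$$\mathrm{vol}(S)=2e(S)+|\partial S|\le258a|S|+3\Lambda\Delta+\tfrac12\mathrm{vol}(S)+\tfrac12\Delta\ln n.$$
This gives the volume bound.

For $k\ge\Lambda n^{1-\varepsilon}\ge\Lambda\Delta$ it yields $|\partial S_k|\le523ak$. The sum of $\xi_k/k$ over $\Lambda n^{1-\varepsilon}\le k<\eta n$ is $(\varepsilon-o(1))\ln n$ w.h.p., and (1) gives the delay. ∎

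**Proof of Theorem 3.** By (1), it suffices to bound the expectation of $\Sigma=\sum_{k<n/2}1/|\partial S_k|$.

**(a)** For every $d\ge3$ there are arbitrarily large $d$-regular graphs with $|\partial S|\ge cd|S|$ whenever $|S|\le n/2$, where $c>0$ is absolute (Bollobás 1988). On these graphs, $\Sigma=O(\log n/d)$.

**(b)** *Construction.* Let $D$ be a large even integer and $m=\lceil e^{D^2}\rceil$. We need a simple $D$-regular graph $H$ on $m$ nodes with two properties.

- **(H1)** $e(Y)\le\frac32|Y|$ whenever $|Y|\le m/D^4$.
- **(H2)** $|\partial X|\ge D|X|/8$ whenever $|X|\le3m/4$.

A uniformly random simple $D$-regular graph has both w.h.p. Its second eigenvalue is $O(\sqrt D)\le D/2$ w.h.p. (Cook, Goldstein and Johnson 2018, for $D=O(m^{2/3})$). Hence $|\partial X|\ge(D/2)|X|(1-|X|/m)$, which gives (H2).

For (H1), work in the pairing model. For $s\le m/D^4$, the probability that some $s$ nodes span at least $r=\lceil3s/2\rceil$ edges is at most
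$$\binom ms\binom{Ds}r\Big(\frac{2s}m\Big)^r\le\Big(22D^{3/2}\sqrt{s/m}\Big)^s.$$
The sum over these $s$ is $O(D^{3/2}e^{-D^2/2})$. This is negligible compared with the probability $e^{-(D^2-1)/4+o(1)}$ that the pairing is simple (McKay 1985, for $D=o(m^{1/3})$).

Call the nodes of $H$ *core nodes*. Attach to each core node its own *gateway*, and attach $D$ leaves to each gateway. A gateway with its leaves is a *star*. Core nodes and gateways both have degree $D+1$. The network is connected, with $n=m(D+2)$, average degree below 3, and $D=\Theta(\sqrt{\log n})$.

*Gateways are hard to find.* Let $j$ be the number of sensitive core nodes. For $2\le J\le m/D^6$, let $g_J$ be the number of sensitive gateways when $j$ reaches $J$. We claim that
$$\mathbb E g_J\le1+O(J/D).\tag{7}$$

A neighbor of a sensitive core node $v$ is *private* if it is not sensitive and $v$ is its only sensitive neighbor. Call $v$ *exposed* if it has fewer than $D/2$ private neighbors. An exposed node stays exposed.

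Let $X$ be the set of sensitive core nodes when $j=J$. Let $X'$ be the set of other core nodes with at least two neighbors in $X$. Since $|X\cup X'|\le(D+1)J\le m/D^4$, (H1) gives
$$2|X'|\le e(X\cup X')\le\tfrac32(J+|X'|).$$
So $|X'|\le3J$ and $e(X\cup X')\le6J$. An exposed node has at least $D/2$ neighbors in $X\cup X'$, so at most $24J/D$ nodes are exposed.

Now condition on everything the policy has seen, and on the true positions of the nodes added so far. Permuting the identifiers of the private neighbors of $v$ changes none of this information, so these identifiers are uniformly assigned among those neighbors. If the next node added is a private neighbor of an unexposed $v$, it is therefore a gateway with probability at most $2/D$, and otherwise a core node. In expectation, at most $2J/(D-2)$ gateways are added in this way before $j$ reaches $J$. Every other sensitive gateway belongs to an exposed node or to the source's star. This proves (7).

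*Summing the delay.* We split $\Sigma$ according to $j$.

- There are at most $D+1$ steps with $j=0$, and they contribute $O(D)$.
- Let $J$ be a power of two with $2\le J\le m/D^6$. There are at most $J+(D+1)g_J$ steps with $J/2\le j<J$, and each has boundary at least $DJ/16$ by (H2). By (7), their expected contribution is $O(1/D+1/J)$. The $O(D^2)$ values of $J$ contribute $O(D)$ in total.
- If $m/(2D^6)\le j\le3m/4$, then $j\le|S|\le(D+2)j$, and (H2) gives $|\partial S|\ge|S|/16$. These steps contribute $O(\log D)$.
- If $j>3m/4$ and $|S|<n/2$, at most $0.6m$ stars are entirely sensitive. Each sensitive core node whose star is incomplete accounts for a separate boundary edge. So $|\partial S|\ge0.15m$, and these steps contribute $O(D)$.

Hence $\mathbb E\Sigma=O(D)=O(\sqrt{\log n})$.

**(c)** Let $D\ge3$ and $m=2^D$. Take a cycle on $m$ core nodes, join it to $m$ gateways by any simple $D$-regular bipartite graph, and give each gateway $D$ leaves. Then $n=m(D+2)$ and the average degree is below 4. Leaves, core nodes and gateways have degrees $1<D+2<2D$.

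If the source is in a star, lowest-degree-first completes that star first. This takes at most $D+1$ steps, and all but the first have boundary at least $D$. They contribute $O(1)$.

The policy then adds the entire core before any other gateway. With $j\ge1$ core nodes sensitive, the boundary is at least $j(D-1)$. This stage contributes $O(\log m/D)=O(1)$.

Afterwards the policy completes the stars one at a time. While $|S|<n/2$, at least $m/2-1$ gateways are not sensitive, so $|\partial S|\ge D(m/2-1)=\Omega(n)$. This stage also contributes $O(1)$. ∎
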